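\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WALK}{\mathrm{WALK}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\EE}{\mathbb{E}}

\title{Length, Causality, and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causally masked transformer reads its input without knowing where it will end. Theoretical constructions often lift this restriction by letting the positional encoding depend on the input length $n$. For PARITY, this dependence was recently shown to be removable at the cost of two more layers.

We show that in general no constant number of layers is enough. We give an explicit Boolean task that is computed by a fixed two-layer causal softmax transformer whose only length-dependent feature is $i/n$. With a length-independent encoding, an $L$-layer causal transformer for this task needs size $n^{\Omega(1/L^2)}$, where size accounts for width and precision. At polylogarithmic size, it therefore needs $\Omega(\sqrt{\log n/\log\log n})$ layers. The bound is unconditional, holds on average, and allows arbitrary attention scores and feed-forward maps. With full attention, three length-independent layers suffice.

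We also determine exactly when partial information about the length helps. At constant depth and polylogarithmic size, one hint about the length can replace another if and only if it determines the other up to $O(\log\log n)$ bits.
\end{abstract}

\section{Introduction}

Suppose that a language model is told, before reading a prompt, how many tokens the prompt has. This looks like useless information. The answer is produced at the last position, which knows the length anyway. It is also expensive information. If the vector at position $i$ depends on the final length, then it has to be recomputed whenever a token is appended. Can a model gain anything that justifies this cost?

The question is a recurring one in the study of transformer expressivity, as the history of PARITY shows. Chiang and Cholak~\cite{CC} computed PARITY in two layers of full attention, using the positional encoding $i\mapsto i/n$. Kozachinskiy and Steifer~\cite{KS} removed the dependence on $n$, with three layers of full attention. Kozachinskiy, Steifer and Wa{\l}\k{e}ga~\cite{KSW} then gave a four-layer softmax transformer that is both length-independent and compatible with causal masking. One might hope that these are instances of a general simulation, which removes the dependence on $n$ from any construction at the price of a few layers.

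The lower bounds that we know of do not test this hope. Those based on communication~\cite{SHT}, Split-VC dimension~\cite{Strassen}, sensitivity~\cite{KSW} and polynomial degree~\cite{Hsu} concern one layer. For several causal layers, Chen, Peng and Wu~\cite{CPW} proved that an $L$-layer transformer needs size $n^{2^{-O(L)}}$ for a function composition task. All these arguments examine one input length at a time, and at a single length the two kinds of positional encoding are the same. One can also count parameters, since an arbitrary length-dependent encoding stores more advice. This says nothing about a fixed feature such as $i/n$.

\paragraph{Our results.}
We show that there is no general simulation. We define a polynomial-time task $\WALK$, which at each length $n$ is a decision tree of depth at most $\log n$. The number of layers used to compute it is as follows.
\begin{center}
\begin{tabular}{l|cc}
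 & encoding includes $i/n$ & length-independent encoding\\ \hline
full attention & at most $2$ & at most $3$\\
causal masking & at most $2$ & $\Omega\bigl(\sqrt{\log n/\log\log n}\bigr)$
\end{tabular}
\end{center}
The upper bounds (Theorem~\ref{thm:upper}) use fixed softmax transformers with polynomially bounded encodings, constant margin and no layer normalization. The lower bound (Theorem~\ref{thm:lower}) holds for polylogarithmic width and precision. More generally, $L$ layers require size $n^{\Omega(1/L^2)}$. Thus, the difficulty comes from imposing causal masking and length-independence together.

Our second result (Theorem~\ref{thm:hints}) covers all intermediate situations. Let the encoding see only a hint $h(n)$, such as the leading digits of $n$ or a residue of $n$. At constant depth and polylogarithmic size, a hint $h$ can replace a hint $h'$ exactly when each value of $h$ leaves only polylogarithmically many possibilities for $h'$ among lengths of the same order. For example, knowing the length up to an additive error is as good as knowing it exactly only if the error is polylogarithmic.

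The lower bound needs finite precision or, in exact arithmetic, a margin of at least $2^{-n^{\varepsilon}}$. We do not remove this assumption. Without it, finding any explicit task that multi-layer softmax transformers cannot compute is posed as an open problem in~\cite{Dooley}.

The closest earlier work is~\cite{CPW}. Our task is a variant of theirs, and we follow their plan of building, layer by layer, a product family of inputs that the last positions cannot tell apart. We run this plan on many lengths at once, and we replace their combinatorial selection by conditionally independent sampling, in the spirit of~\cite{ZY}. This gives the exponent $\Omega(1/L^2)$ and an average-case bound. Our construction uses spare positions to enumerate guesses, an idea from work on filler tokens~\cite{PMB}. The new point is that spare positions placed \emph{before} the question become much more useful once they know the length.

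\paragraph{Organization of the paper.}
Section~\ref{sec:background} fixes the models. Section~\ref{sec:lower} defines $\WALK$ and proves the lower bound. Section~\ref{sec:upper} gives the constructions, and Section~\ref{sec:hints} treats partial knowledge of the length.

\section{Background}\label{sec:background}

\paragraph{Basic Notation.}
We write $[m]=\{0,\dots,m-1\}$. Positions are numbered from $1$, and $\log$ is binary. Total variation distance is denoted by $\TV$, and $\unif$ is the uniform distribution on the set at hand.

\paragraph{Transformers.}
We use the model of~\cite{KSW}. A layer receives vectors $\alpha_1,\dots,\alpha_n\in\mathbb{R}^d$. Each of its $H$ heads has logits $\lambda_{ij}$, given by a bilinear form in $\alpha_i$ and $\alpha_j$, and values, given by a linear function of $\alpha_i$. At position $j$ the head averages the values with weights proportional to $e^{\lambda_{ij}}$. The average is over $i\le n$ under \emph{full attention} and over $i\le j$ under \emph{causal masking}. The head outputs are combined linearly and added to $\alpha_j$. The result is passed through a ReLU network with one hidden layer of width $d$.

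The first layer receives $\alpha_i=E(x_i,i,n)$. A linear map turns the final vector at position $n$ into scores of tokens, and the token with the highest score is the output. The \emph{margin} is its lead over the other tokens. The embedding $E$ is \emph{length-independent} if it ignores $n$. It has \emph{standard form} if it is the sum of a $0/1$ token embedding and a positional encoding $\mathrm{PE}(i,n)$. The encoding is \emph{polynomially bounded} if its norm is at most a polynomial in $i$.

\paragraph{Scanning Networks.}
We prove the lower bound in a more general model. A \emph{scanning network of size $s$} keeps a state in $\{0,1\}^s$ at every position. The initial states are $E(x_i,i,n)$ for an arbitrary function $E$. A layer consists of arbitrary maps $\delta\colon\{0,1\}^s\times\{0,1\}^s\to\{0,1\}^s$ and $\gamma\colon\{0,1\}^s\to\{0,1\}^s$. Given states $u_1,\dots,u_n$, position $j$ starts with memory $z_0=u_j$ and computes
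\[
z_i=\delta(z_{i-1},u_i),\qquad i=1,2,\dots
\]
Its new state is $\gamma(z_j)$ in a causal network and $\gamma(z_n)$ in a full-attention network. The output bit is an arbitrary function of the final state at position $n$.

A finite-precision transformer that accumulates its attention sums from left to right is a scanning network. This is so for any scoring function, relative positional encoding, normalization and feed-forward map. Transformers in exact arithmetic are covered by the following routine lemma, proved in the Appendix.

\begin{lemma}\label{lem:round}
Let $T$ be an $L$-layer transformer and $S\ge2$. Suppose that $H,d\le S$ and $N\le 2^S$, and that all weights, and all embedding coordinates for lengths up to $N$, are at most $2^S$ in absolute value. Then some $L$-layer scanning network of size $(LS)^{O(1)}$, with the same type of attention, agrees with $T$ on every input of length at most $N$ on which $T$ outputs a bit with margin at least $2^{-S}$. Its embedding is a function of the embedding of $T$.
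\end{lemma}

\begin{remark}\label{rem:free}
For scanning networks on lengths up to $N$, there are two cases where the dependence on $n$ is easily removed, with $O(\log N)$ extra bits. With full attention, an additional first layer finds $n$ and replaces $(x_i,i)$ by $E(x_i,i,n)$. With one layer, the last position knows $n$ and computes $E(x_i,i,n)$ from $(x_i,i)$ during its scan. So a separation requires causal masking and at least two layers.
\end{remark}

\paragraph{Information.}
Besides the chain rule and data processing for mutual information, we use the following standard facts (see~\cite{CT} for the first three).
\begin{enumerate}
\item[(I1)] If $A_1,\dots,A_m$ are independent, then $\sum_i I(A_i;C)\le I(A_1,\dots,A_m;C)$.
\item[(I2)] If $A_1,\dots,A_c$ are independent given $(X,C)$, then $I(X;A_1,\dots,A_c\mid C)\le\sum_i I(X;A_i\mid C)$.
\item[(I3)] If $A$ is uniform and $p$ is its distribution given $C$, then $\EE\,\TV(p,\unif)\le\sqrt{I(A;C)}$ (Pinsker's inequality).
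\item[(I4)] If $\hat p$ is the empirical distribution of $c$ independent samples from a distribution $p$ on $[B]$, then $\EE\,\TV(\hat p,p)\le\sum_a\sqrt{p(a)/c}\le\sqrt{B/c}$.
\end{enumerate}

\section{Length-Independent Causal Transformers Cannot Compute WALK}\label{sec:lower}

An input to our task contains many databases, then some ignored positions, and finally a short question. The length of the input determines which database has to answer.

Fix integers $L,K\ge1$ and powers of two $U\ge2$ and $\rho\ge\max\{32,8L\}$. Put
\[
R=\rho^8,\qquad B=R^L,\qquad b=\log B,\qquad Y=UR^{L-1},\qquad q=\log Y.
\]
A \emph{database} is a forest with $U$ roots and $L$ levels, in which every node has a label from $[B]$. The roots form level $1$. Each node of a level $\ell<L$ has $RB$ children, indexed by $[R]\times[B]$.

A \emph{question} is a tuple $y=(y_0,\dots,y_{L-1})\in[U]\times[R]^{L-1}$, written with $q$ bits. It defines a walk that starts at the root $y_0$. At level $\ell$ the walk reads the label $a_\ell$ of its current node and, if $\ell<L$, moves to the child $(y_\ell,a_\ell)$. The \emph{answer} is $a_L\bmod 2$.

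We take $K$ databases. The \emph{table} $X_\ell$ lists the labels at level $\ell$ in all of them. It has
\[
m_\ell=KU(RB)^{\ell-1}
\]
entries of $b$ bits each. A \emph{segment} is an interval of positions, ending at some $M\le2^\rho$, with the layout
\[
X_L\quad X_{L-1}\quad\cdots\quad X_1\quad\text{tail},
\]
where the \emph{tail} has at most $m_1/R$ positions. It comes with distinct \emph{active lengths} $n_\tau$, $\tau\in[K]$, such that the $q$ positions ending at each $n_\tau$ lie in the tail. On an input of length $n_\tau$, the task is to output the answer of database $\tau$ to the question written in the last $q$ bits. A \emph{random instance} has independent uniform $\tau$, question and tables, and zeros in all other positions.

The core of the lower bound is the following lemma.

\begin{lemma}\label{lem:main}
Consider a segment with parameters as above, and a causal scanning network with at most $L$ layers and size $s\le\rho$. Suppose that its embedding is the same function of $(x_i,i)$ for all active lengths. Then it is correct on a random instance with probability at most $\frac12+\frac{2L}{\rho}\le\frac34$.
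\end{lemma}

Call a segment \emph{standard} if $K=4B^{L+1}$ and $Y\ge2B$, its tail has exactly $m_1/R=4YB^L$ positions, and all active lengths lie in the second half of the tail. Since $m_L=KYB^{L-1}$ and $24b\le B$, the length of a standard segment is at most
\begin{equation}\label{eq:length}
2bm_L+4YB^L\le 12\,bYB^{2L}\le YB^{2L+1}/2 .
\end{equation}

We now combine segments into one task. For a power of two $N\ge2^{31}$ and $L\ge1$, let $\rho(N,L)$ be the largest power of two $\rho$ with $\rho^{64L^2}\le N$. Consider those $L$ for which $\rho(N,L)\ge\log(2N)$. They satisfy $8L\le\log N\le\rho(N,L)$. For each of them take the standard segment with $\rho=\rho(N,L)$ and $Y=2B$. Its active lengths fill the second half of its tail. By~\eqref{eq:length}, its length is at most $B^{2L+2}\le\rho^{32L^2}\le\sqrt N$. Place these segments one after another, in order of $L$, starting at position $N+1$. They all fit in $(N,2N]$.

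If $n$ is an active length of one of these segments, $\WALK_n$ is the task of that segment. For all other $n$ it is identically $0$. It can be evaluated by reading $q+Lb\le\log n$ bits, so its sensitivity is at most $\log n$.

\begin{theorem}\label{thm:lower}
Let $N\ge2^{31}$ be a power of two. If a length-independent causal scanning network with $L$ layers and size $s\ge\log(2N)$ computes $\WALK_n$ for all $n\in(N,2N]$, then
\[
s>\tfrac12\,N^{1/(64L^2)} .
\]
In particular, size $(\log N)^{O(1)}$ requires $\Omega(\sqrt{\log N/\log\log N})$ layers.
\end{theorem}

Applying Lemma~\ref{lem:round} with $S=N^{\varepsilon}$, for a small $\varepsilon$ depending on the number of layers, we get the following.

\begin{corollary}
No causal transformer with a length-independent, polynomially bounded embedding computes $\WALK$ with margin $2^{-n^{o(1)}}$, whatever its number of layers.
\end{corollary}

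\begin{remark}
For scanning networks the depth bound is tight. A segment with $L$ levels is handled by $L+1$ layers of size $O(\log N)$: the first collects the question, and each of the others reads one label. The segments in $(N,2N]$ have $L=O(\sqrt{\log N/\log\log N})$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:main}}

Adding identity layers, we assume that there are exactly $L$ layers. We use the hypotheses on the network through one observation.
\begin{quote}
$(*)$ In an instance, the states of a position before the question depend only on the tables that start at or before this position. They do not depend on $\tau$ or on $y$.
\end{quote}
Put $c=B\rho^2$, so that $m_{\ell+1}=\rho^6cm_\ell$. Note that $q\le\rho$, because $Y\le m_L\le2^\rho$. Also, $3b=24L\log\rho\le\rho^2$.

\paragraph{A family of instances.}
Let $X_1,\dots,X_L$ be independent uniform tables. For $\ell=1,\dots,L-1$ in turn, we will draw a list $Z_\ell=(X_\ell^i)_{i\in[c]}$ of replacements for $X_\ell$.

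Suppose that $Z_{<\ell}=(Z_1,\dots,Z_{\ell-1})$ has been drawn. An \emph{$\ell$-index} is a tuple $(\tau,y,i_1,\dots,i_{\ell-1})$ with $i_j\in[c]$. It names the instance with length $n_\tau$, question $y$ and tables
\[
X_1^{i_1},\dots,X_{\ell-1}^{i_{\ell-1}},X_\ell,\dots,X_L .
\]
Let $V_\ell$ list, for all $\ell$-indices, the states of the $q$ question positions after layer $\ell$. It is a function of $(Z_{<\ell},X_{\ge\ell})$. Put $C_\ell=(Z_{<\ell},V_\ell)$. If $\ell<L$, let $Z_\ell$ consist of $c$ independent samples from the distribution of $X_\ell$ given $(C_\ell,X_{>\ell})$.

For each $i$, the triple $(C_\ell,X_\ell^i,X_{>\ell})$ has the same distribution as $(C_\ell,X_\ell,X_{>\ell})$. This has two consequences.
\begin{enumerate}
\item[(a)] By induction on $\ell$, the tables named by any fixed $\ell$-index are independent and uniform.
\item[(b)] Replacing $X_\ell$ by $X_\ell^i$ does not change $V_\ell$. Thus, for an $(\ell+1)$-index, the question states after layer $\ell$ do not depend on $i_\ell$, and they can be read from $V_\ell$.
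\end{enumerate}

\paragraph{The question positions learn little.}
Let $I_\ell=I(X_{\ge\ell};C_\ell)$. We prove by induction that
\begin{equation}\label{eq:info}
I_\ell\le m_\ell/\rho^2 .
\end{equation}
In the first layer, a question position starts its scan from a state determined by its bit and its place in the tail. There are at most $2m_1/R$ such pairs. For each pair, record the memory of the scan at the end of the tables. The rest of the scan reads only embeddings of zeros and question bits, so this record determines $V_1$. Hence $I_1\le2sm_1/R\le m_1/\rho^2$.

For the inductive step, we introduce two strings.

The string $F$ lists the states after layer $\ell$ of all positions in the tables $\ell,\dots,1$ and of the tail positions before the question, for all $(\ell+1)$-indices. By $(*)$, the states in table $j$ depend on the index only through $(i_j,\dots,i_\ell)$, and those in the tail only through $(i_1,\dots,i_\ell)$. We list them once for each such tuple. Since $m_jc^{\ell-j}\le2^{j-\ell}m_\ell$, the length of $F$ satisfies
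\[
|F|\le s\Bigl(\sum_{j\le\ell}bm_jc^{\ell-j+1}+m_1c^\ell\Bigr)\le3bs\,cm_\ell\le\rho^3cm_\ell .
\]

The string $G$ has an entry for each state listed in $V_\ell$. The entry is the memory of the layer-$(\ell+1)$ scan that starts from this state and is stopped at the end of table $\ell+1$. This is well defined, because by $(*)$ the scanned prefix has the same states for all $(\ell+1)$-indices. There are $KYc^{\ell-1}$ many $\ell$-indices, and $KY=m_1R^{L-1}\le m_1B$. Therefore
\[
|G|\le qs\cdot m_1Bc^{\ell-1}\le m_1c^\ell\le cm_\ell .
\]

The triple $(V_\ell,F,G)$ determines $V_{\ell+1}$. Indeed, take an $(\ell+1)$-index and a question position. By (b), its starting state for layer $\ell+1$ is in $V_\ell$. Its memory after table $\ell+1$ is then in $G$. The remaining states that it scans are in $F$ or, for question positions, in $V_\ell$. It follows that
\[
I_{\ell+1}\le I(X_{>\ell};C_\ell,Z_\ell)+|F|+|G| .
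\]
By (I2), the chain rule and the independence of $X_\ell$ and $X_{>\ell}$,
\begin{align*}
I(X_{>\ell};C_\ell,Z_\ell)&\le I(X_{>\ell};C_\ell)+c\,I(X_{>\ell};X_\ell\mid C_\ell)\\
&\le c\,I(X_{>\ell};C_\ell,X_\ell)=c\,I(X_{>\ell};C_\ell\mid X_\ell)\le c\,I_\ell\le cm_\ell .
\end{align*}
Altogether, $I_{\ell+1}\le(\rho^3+2)cm_\ell\le\rho^4cm_\ell=m_{\ell+1}/\rho^2$. This proves~\eqref{eq:info}.

\paragraph{The walks spread out.}
For a node $v$ of level $\ell$, let $p_v$ be the distribution of its label $X_\ell[v]$ given $(C_\ell,X_{>\ell})$. By (I1),
\[
\sum_v I(X_\ell[v];C_\ell,X_{>\ell})\le I(X_\ell;C_\ell,X_{>\ell})=I(X_\ell;C_\ell\mid X_{>\ell})\le I_\ell .
\]
Together with (I3), \eqref{eq:info} and the concavity of the square root, this gives
\begin{equation}\label{eq:labels}
\frac1{m_\ell}\sum_v\EE\,\TV(p_v,\unif)\le\frac1\rho .
\end{equation}

The \emph{trace} of an $\ell$-index is $(\tau,y,a_1,\dots,a_{\ell-1})$, where the $a_j$ are the labels read by the walk in the instance that it names. The trace determines the node visited at level $\ell$. A uniformly distributed trace gives a uniformly distributed node among all $m_\ell$ nodes. Let $\mu_\ell$ be the distribution of the trace of a uniform $\ell$-index. It is determined by $Z_{<\ell}$, and $\mu_1$ is uniform.

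To sample from $\mu_{\ell+1}$, one samples a trace from $\mu_\ell$, finds its node $v$, and appends a label from the empirical distribution $\hat p_v$ of $(X_\ell^i[v])_{i\in[c]}$. Comparing with the same procedure applied to a uniform trace, we get
\[
\TV(\mu_{\ell+1},\unif)\le\TV(\mu_\ell,\unif)+\frac1{m_\ell}\sum_v\TV(\hat p_v,\unif).
\]
By (I4), $\EE\,\TV(\hat p_v,p_v)\le1/\rho$. With~\eqref{eq:labels}, the expectation of the last term is at most $2/\rho$. Hence
\begin{equation}\label{eq:spread}
\EE\,\TV(\mu_L,\unif)\le2(L-1)/\rho .
\end{equation}

Finally, condition on $C_L$. For every $L$-index, this fixes the output of the network and the leaf $v$ reached by the walk. The correct answer is $X_L[v]\bmod2$. So the conditional probability of a correct output is at most $\frac12+\TV(p_v,\unif)$. Its average over the $L$-indices is at most
\[
\frac12+\TV(\mu_L,\unif)+\frac1{m_L}\sum_v\TV(p_v,\unif).
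\]
Take expectations. By (a), the average becomes the success probability on a random instance. By~\eqref{eq:labels} and~\eqref{eq:spread}, it is at most $\frac12+2L/\rho$. \qed

\subsection{Deriving Theorem~\ref{thm:lower} from Lemma~\ref{lem:main}}

Let $\rho=\rho(N,L)$ and suppose that $s\le\rho$. Then $\rho\ge\log(2N)$, so $(N,2N]$ contains a segment with parameters $L$ and $\rho$. By Lemma~\ref{lem:main}, the network errs on at least a quarter of its instances, a contradiction. Thus $s>\rho>\frac12N^{1/(64L^2)}$. \qed

\section{A Two-Layer Transformer for WALK}\label{sec:upper}

The tail of a standard segment is long enough to precompute all answers of one database. A transformer that knows the length knows which database to choose.

\begin{theorem}\label{thm:upper}
Let $\zeta(i)=i$ or $\zeta(i)=1$. Under both causal masking and full attention, $\WALK$ is computed with margin at least $1$ by a 2-layer transformer with a standard-form embedding and positional encoding $(g(i),\zeta(i)/n)$, where $g$ is polynomially bounded.

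Under full attention, it is also computed with margin at least $1$ by a 3-layer transformer with a standard-form embedding whose encoding is length-independent and polynomially bounded.
\end{theorem}

\begin{proof}
The second statement follows from the first with $\zeta=1$. An initial layer averages the indicator of position $1$, which puts $1/n$ at every position.

For the first statement, note that a head can have as its logit any fixed sum of products of a coordinate at $i$ and a coordinate at $j$. Terms that do not depend on $i$ may be dropped, as they do not affect the softmax. Coordinates pass through a layer unchanged by $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. All functions of a single position that appear below are stored in $g$, and are $0$ where we do not define them. At a position $i$ of a segment ending at $M$, they are bounded by $M^{O(1)}\le(2i)^{O(1)}$.

Let $n=n_\tau$ be an active length of a segment ending at $M$. We have $YB^L\le M\le2^\rho$. The first $YB^L$ positions of the tail form the \emph{workspace}. We assign to them the pairs $(y',a)$, where $y'$ is a question and $a\in[B]^L$ is a guess for the labels on its walk. Such a pair determines a path from a root to a leaf. By induction on the level, the labels on this path in database $\tau$ equal $a$ if and only if $a$ is the true sequence of labels for $y'$. The first layer checks all guesses, and the second retrieves the right one.

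We will confine attention to the tables, or to the workspace, of the current segment. To do so, let $\sigma(i)$ be the end of the segment containing $i$ if $i$ is a position of the desired kind, and $0$ otherwise. Add $-M^C(\sigma(i)-M)^2$ to the logit, where $M$ is supplied by the attending position. The other terms are bounded by a fixed power of $M$. So for a large absolute constant $C$, every unwanted position has a logit at least $M$ below that of every wanted position.

\medskip\noindent\emph{First layer: checking a guess.}
One head has to read $L$ labels, although the dimension must not grow with $L$. For this we place the forest on a line. Write a node of level $\ell$ as $v=(w_1,\dots,w_\ell)$, with $w_1\in[U]$ and the other $w_r\in[RB]$. Put $D=B^3$ and $\phi(v)=\sum_{r\le\ell}w_rD^{-r}$. For a leaf $u$, let
\[
\pi(u,v)=B^2D^{2\ell}\bigl(\phi(u)-\phi(v)\bigr)^2 .
\]
If $v$ is on the path to $u$, then $0\le D^\ell(\phi(u)-\phi(v))\le RB/D\le1/B$, so $\pi(u,v)\le1$. The numbers $D^\ell\phi(v)$ are distinct integers for distinct nodes of level $\ell$. Hence $\pi(u,v)\ge B^2/4$ for every $v$ off this path.

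Let $j$ be a workspace position whose path ends at $u$. Let position $i$ hold bit $t\in[b]$ of the label of a level-$\ell$ node $v$ in database $\tau'$. Its \emph{rank} is $r=(\ell-1)b+t$. The first head has value $x_i$ and logit
\[
\lambda_{ij}=2r-\pi(u,v)-M^6\zeta(j)\Bigl(\frac1n-\frac1{n_{\tau'}}\Bigr)^2,
\]
and is confined to the tables. Expand the squares and drop the term $-M^6\zeta(j)/n^2$. What remains is a sum of products of the required kind, in which $n$ occurs only through $\zeta(j)/n$. This is the only use of the length-dependent coordinate.

The bits on the path in database $\tau$ have ranks $0,\dots,Lb-1$, one of each. Their weights $\omega_r=e^{\lambda_{ij}}$ lie in $[e^{2r-1},e^{2r}]$ and depend only on $j$ and $r$. Their sum $W_j$ is at most $e^{2Lb}\le B^{3L}\le M^3$. Every other position has weight at most $M^3e^{-B}$; for $\tau'\ne\tau$ we use $|1/n-1/n_{\tau'}|\ge M^{-2}$. The total weight of these positions is at most $2^{4\rho}e^{-B}<1/100$.

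Let $\bar x_r$ be the actual bit of rank $r$ on the path, and let $\bar a_r$ be the guessed bit. The head output $o_j$ is within $1/(100W_j)$ of $\sum_r\omega_r\bar x_r/W_j$. Store the target $\theta_j=\sum_r\omega_r\bar a_r/W_j$ in $g(j)$. For every $r$,
\[
\omega_r-\sum_{r'<r}\omega_{r'}\ge e^{2r}\Bigl(\frac1e-\frac1{e^2-1}\Bigr)>\frac15 ,
\]
so different bit strings give weighted sums more than $1/5$ apart. With two ReLU units, compute
\[
\mathrm{err}_j=\max\Bigl\{0,\ |o_j-\theta_j|-\frac1{10W_j}\Bigr\}.
\]
This is $0$ if the guess is right, and at least $1/(20M^3)$ otherwise.

\medskip\noindent\emph{First layer: reading the question.}
The second head has logit $i\ln4$ and value $x_i$. Let $\hat\eta$ be its output at position $n$. For a question $y'$ with bits $\beta_0,\dots,\beta_{q-1}$, counted from the end, put $\eta(y')=\frac34\sum_{r<q}4^{-r}\beta_r$. Since
\[
\hat\eta=\frac34\sum_{r<n}4^{-r}x_{n-r}+4^{-n}\hat\eta,
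\]
the true question $y$ satisfies $0\le\hat\eta-\eta(y)\le4^{-q}$. Distinct questions have values of $\eta$ at least $3\cdot4^{-q}$ apart. Thus, for $y'\ne y$,
\[
(\hat\eta-\eta(y'))^2-(\hat\eta-\eta(y))^2\ge3\cdot16^{-q}\ge M^{-4}.
\]

\medskip\noindent\emph{Second layer.}
Position $n$ attends to the workspace. The position $j$ assigned to $(y',a)$ has logit
\[
-M^6\,\mathrm{err}_j-M^6\bigl(\hat\eta-\eta(y')\bigr)^2 .
\]
In the first term, $M^6$ is supplied by position $n$. In the second, we drop $-M^6\hat\eta^2$, and position $j$ supplies $M^6\eta(y')$ and $M^6\eta(y')^2$. The position with the true question and the right guess leads all others by at least $M$. Let the value at $j$ be $1$ if $a_L$ is odd and $-1$ otherwise. The head output $z$ is then within $0.1$ of $1$ if the answer is $1$, and within $0.1$ of $-1$ if the answer is $0$.

Whether $n$ is active is stored in $g(n)$. Give token $1$ the score $2z$ if $n$ is active and $2z-3$ otherwise. Give token $0$ the score $0$, and any other token the score $-1$. Since always $|z|\le1$, the output is correct with margin at least $1$ at every length.
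\end{proof}

\begin{remark}\label{rem:general}
The same weights work for any single standard segment, with an encoding bounded by $M^{O(1)}$. On inactive lengths the output is $0$, whatever the value of the length-dependent coordinate. Under full attention the workspace need not follow the tables. So the construction then works for any single segment that is preceded by at least $YB^L$ positions.
\end{remark}

\section{Partial Knowledge of the Length}\label{sec:hints}

A \emph{hint} is any function $h$ on the positive integers. A network \emph{uses the hint $h$} if its embedding depends on $n$ only through $h(n)$. A sequence $\{f_n\}$ belongs to $\Dec(h)$ if, for every large power of two $N$, some causal scanning network using $h$, with $O(1)$ layers and size $(\log N)^{O(1)}$, computes $f_n$ for all $n\in(N,2N]$. Define $\Enc(h)$ in the same way for full attention.

For two hints, let
\[
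\kappa_N(h'\mid h)=\max_z\,\bigl|\{h'(n): N<n\le2N,\ h(n)=z\}\bigr| .
\]
Thus $\log\kappa_N$ is the number of bits that must be added to $h$ in order to recover $h'$.

\begin{theorem}\label{thm:hints}
For all hints $h$ and $h'$,
\[
\Dec(h')\subseteq\Dec(h)\quad\Longleftrightarrow\quad\kappa_N(h'\mid h)=(\log N)^{O(1)} .
\]
When the inclusion fails, it fails on a task computed by 2-layer softmax transformers of constant dimension that use $h'$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_N(h'\mid h)$. A network of size $s$ using $h'$ can be simulated by a network of size $\kappa s+O(\log N)$ using $h$, with the same depth. It runs one copy for each value of $h'$ compatible with $h(n)$, and every position also keeps its own number. The last position therefore knows $n$ and outputs the result of the right copy. This proves one direction.

For the other, fix $L$ and a power of two $\rho\ge\max\{32,8L,\log(2N)\}$, and let $B=\rho^{8L}$. Suppose that
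\begin{equation}\label{eq:kappa}
\kappa\ge2B^{2L+2}=2\rho^{16L(L+1)} .
\end{equation}
Choose $\kappa$ lengths in $(N,2N]$ with the same value of $h$ and distinct values of $h'$. Put $Y=N/B^{2L+1}$. Since $N\ge\kappa$, we have $Y\ge2B$. Cut $(N,2N]$ into $B^{L+1}/2$ intervals of length $2YB^L$. One of them contains at least $4B^{L+1}$ chosen lengths. Make this interval the second half of the tail of a standard segment, and make $K=4B^{L+1}$ of these lengths active. By~\eqref{eq:length} the segment has length at most $N/2$, so there is room for it.

By Lemma~\ref{lem:main}, no causal network using $h$, with at most $L$ layers and size at most $\rho$, computes the task of this segment. On the other hand, take the transformer of Remark~\ref{rem:general} with $\zeta=1$. Replace its coordinate $1/n$ by $1/n_\tau$ if $h'(n)=h'(n_\tau)$, and by $0$ if there is no such $\tau$. It now uses $h'$. It still computes the task on active lengths, and outputs $0$ on the others.

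Now assume that $\kappa_N$ is not polylogarithmic. For each $L$, let $\rho$ be the least power of two that is at least $(\log 2N)^L$. Then~\eqref{eq:kappa} holds for infinitely many $N$. Choose sufficiently large $N_1<N_2<\cdots$ such that it holds for $L$ at $N_L$. Use the above task on each $(N_L,2N_L]$ and the zero function elsewhere. By Lemma~\ref{lem:round}, this sequence is in $\Dec(h')$. Networks using $h$, with constant depth and polylogarithmic size, fail at $N_L$ for all large $L$.
\end{proof}

For example, revealing any $t$ binary digits of $n$ after the leading one adds power if and only if $t$ is not $O(\log\log n)$. We also obtain the exact relation between the four combinations of attention type and encoding. Let $\mathrm{none}$ be a constant hint and let $\mathrm{all}(n)=n$.

\begin{corollary}
$\Dec(\mathrm{none})\subsetneq\Dec(\mathrm{all})\subsetneq\Enc(\mathrm{none})=\Enc(\mathrm{all})$.
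\end{corollary}

\begin{proof}
The first strict inclusion follows from Theorem~\ref{thm:hints}, and the equality from Remark~\ref{rem:free}. A full scan simulates a causal one by ignoring later positions, so $\Dec(\mathrm{all})\subseteq\Enc(\mathrm{all})$.

To see that this is strict, choose increasing powers of two $N_L\ge2^{31}$ with $\rho(N_L,L)\ge(\log 2N_L)^L$. In $(N_L,2N_L]$ place a segment with $L$ levels, $\rho=\rho(N_L,L)$, $K=1$, $U=R^2$, and a tail of $q\le R=m_1/R$ positions. Both its length and $YB^L$ are at most $B^{2L+2}\le N_L$. Use the zero function on inactive lengths. Each segment has just one active length, so Lemma~\ref{lem:main} applies to every embedding, and the sequence is not in $\Dec(\mathrm{all})$. By Remark~\ref{rem:general} and Lemma~\ref{lem:round}, it is in $\Enc(\mathrm{all})$, with two layers.
\end{proof}

For comparison, the separation between the two attention types in~\cite{CPW} is $O(\log L)$ layers against $L$ layers.

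\appendix
\section{Proof of Lemma~\ref{lem:round}}

We measure vectors in the maximum norm. Attention takes convex combinations, so a layer increases a bound $A\ge1$ on the hidden vectors by a factor of at most $2^{O(S)}$. All hidden vectors are therefore bounded by $2^{O(LS)}$. On vectors of this magnitude, the logits are bounded by $2^{O(LS)}$ and are $2^{O(LS)}$-Lipschitz. Changing each logit by at most $\eta$ changes the softmax distribution by at most $2\eta$ in the $\ell_1$-norm. Hence each layer is $2^{O(LS)}$-Lipschitz on this range.

Suppose that the embedding and each layer are evaluated with error at most $2^{-p}$. The error in the output scores is then at most $2^{O(L^2S)-p}$. For a suitable $p=O(L^2S)$ this is below $2^{-S-1}$, which preserves every output with margin at least $2^{-S}$.

It remains to evaluate one layer by a scan, as in online softmax~\cite{MG}. Position $j$ retains its own vector. From it and the scanned vector it obtains, for each head, the logit $\lambda_i$ and the value $v_i$. It maintains the logarithm $t_i$ of the normalizing sum and the current average $o_i$. These start from $t_1=\lambda_1$ and $o_1=v_1$, and satisfy
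\[
t_i=\ln(e^{t_{i-1}}+e^{\lambda_i}),\qquad o_i=(1-w_i)o_{i-1}+w_iv_i,\qquad w_i=\frac1{1+e^{t_{i-1}-\lambda_i}} .
\]
Round $t_i$ and $o_i$ to multiples of $2^{-p'}$ after each step. Both $t_i$ and $w_i$ are $1$-Lipschitz in $t_{i-1}$. So the error in $t_i$ is at most $N2^{-p'}$, and the error in $o_i$ is at most $N^22^{O(LS)-p'}$. With $p'=p+O(LS)$, the map $\gamma$ can apply the rest of the layer and round the result with total error at most $2^{-p}$. The memory holds $O(Hd)$ numbers of $O(L^2S)$ bits each. \qed

\end{document}
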